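# Statistical and computational efficiency bounds for variance estimation in high-dimensional heteroscedastic models

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the mean of a heteroscedastic regression is $s$-sparse with $s\ll\sqrt n$, its variance parameters can be estimated as well as if the mean were known (Sharpnack and Kolar, 2014). We determine what is possible for $s=n^a$ with $1/2<a<1$, when the covariates have an unknown law satisfying a Poincaré inequality. With Gaussian noise, root-$n$ estimation is possible below $s=n^{2/3}$ and impossible above it. Under the planted clique conjecture, no polynomial-time estimator is root-$n$ consistent above $s=\sqrt n$. In the gamma double generalized linear model, root-$n$ estimation is possible for every $a<1$. We find the optimal asymptotic variance exactly, over all estimators and, under the same conjecture, over polynomial-time estimators. Both are step functions of $a$, with jumps among $1/2,2/3,3/4,\dots$. Beyond $2/3$, polynomial time costs exactly one step.

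## 1 Introduction

Variances in regression are estimated from residuals, which contain the error of the fitted mean. In high dimensions this error is large, and it can be mistaken for heteroscedasticity. Sharpnack and Kolar (2014) showed that it is harmless when the mean has far fewer than $\sqrt n$ nonzero coefficients, and they proposed extending their analysis to double generalized linear models. The mean itself can be estimated consistently up to nearly linear sparsity. In this work we ask how well the variance can be estimated over that whole range, and whether the best accuracy can be computed.

We observe $n$ independent copies of $(x,y)$, where
$$y=x'\beta^\star+\varepsilon,\qquad \varepsilon\mid x\sim f_{z'\theta^\star}.\tag{1}$$
Here $x\in\mathbb R^p$, $\beta^\star$ is $s$-sparse, and $z$ consists of the first $t$ coordinates of $x$, with $t$ fixed. The family of densities $\{f_\gamma\}$ is known. Taking $f_\gamma=\mathcal N(0,e^\gamma)$ gives the log-linear variance model (Harvey, 1976). The gamma double generalized linear model with log links (Smyth, 1989) has the form (1) after taking the logarithm of the response.

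Our contributions are the following. First, we find the efficiency bound for $\theta^\star$ at every sparsity $s=n^a$, apart from the exponents $1/2,2/3,\dots$. To attain it, we construct a mean estimate whose prediction error is nearly Gaussian and nearly independent of $z$, even though the design is not Gaussian. Second, we find the efficiency bound for polynomial-time estimators, by a reduction from planted clique that loses no constant factor. Third, we obtain the rates in the Gaussian model. Up to factors $n^{o(1)}$ they are
$$n^{-1/2}+(s/n)^{3/2}\ \text{ for all estimators},\qquad n^{-1/2}+s/n\ \text{ in polynomial time}.$$
All polynomial-time lower bounds are conditional on the planted clique conjecture. The other results are unconditional.

### 1.1 Notation

Put $L=\log n$ and $\delta=\sqrt{s/n}$. We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The $\mathbf e_l$ are coordinate vectors. Constants $c,C$ do not depend on $n$. The symbol $\tilde O$ hides a power of $L$, and $\tilde O_{\mathbb P}$ denotes such a bound holding with probability tending to one. A quantity is *negligible* if it is $O(n^{-C})$ for every $C$.

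The standard normal density is $\varphi$, the monic Hermite polynomials are $\mathrm{He}_j$, and the polynomial $\mu_j(\tau)$ is the $j$th moment of $\mathcal N(0,\tau)$. The $\varsigma_i$ are independent random signs, and $\mathbb E_\gamma$ is expectation under $f_\gamma$.

### 1.2 Related work

**Variance estimation with an unknown mean.** Penalized estimators for the Gaussian case of (1) were proposed by Daye et al. (2012) and Kolar and Sharpnack (2012). Sharpnack and Kolar (2014) prove oracle properties under a fixed design, and they also select the variance covariates. We take those covariates as given in order to isolate the effect of the mean. Baby et al. (2023) and Compton and Schramm (2026) estimate the mean under other variance models.

For a constant noise level, the term $s\log p/n$ appears in Verzelen and Gassiat (2018). Our second-moment argument follows that paper and Ingster et al. (2010). The efficiency theory of Janková and van de Geer (2018) works below square-root sparsity. Wang et al. (2008) and Shen et al. (2020) study the corresponding nonparametric problem.

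**Higher-order orthogonality.** Projected scores are due to Small and McLeish (1989) and Waterman and Lindsay (1996). Mackey et al. (2018) introduced higher-order Neyman orthogonality and found that Gaussian residuals obstruct it in the partially linear model. Bonhomme et al. (2024) combine projected scores with sample splitting to tolerate slow nuisance estimates. Our polynomial-time estimator is their construction applied to Lasso residuals. What is new is its optimality in polynomial time, and the estimator that improves on it.

**Reductions and Poincaré measures.** Our reduction builds on Berthet and Rigollet (2013). It uses the Gaussianization step of Ma and Wu (2015) and a random version of the rotations of Brennan and Bresler (2020). Its output is a design with one hidden non-Gaussian direction, as in Diakonikolas et al. (2017). On the positive side, we use the matrix Poincaré argument of Huang and Tropp (2021), the induction on polynomials of Kothari et al. (2018) and Liu and Li (2022), and the debiasing program of Javanmard and Montanari (2014).

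## 2 Methodology

Define the variance score and the Bhattacharyya scores by
$$S=\partial_\gamma\log f_\gamma(r),\qquad B_j=(-\partial_r)^jf_\gamma(r)/f_\gamma(r).$$
An error $u$ in the fitted mean multiplies the density of a residual by approximately $1+\sum_j u^jB_j/j!$. Let $S_m$ be the residual of $S$ after projection on $B_1,\dots,B_m$ in $L^2(f_\gamma)$. Let $V$ be the residual of $B_2$ after projection on $B_1$. For an order $m\ge1$, with all scores evaluated at $\gamma=z'\theta$, put
$$\Psi(r,z;\theta)=\begin{pmatrix}zS_m\\ V/2\end{pmatrix},\qquad G_j(z;\theta)=\mathbb E_{z'\theta}[\Psi B_j].$$
Let $\Theta_n$ be a grid of mesh $1/n$ in the parameter set $\Theta$. Let $\mathcal H$ consist of the constant function $1$ and the coordinates of $G_j(\cdot;\theta)$, for $j\le m+1$ and $\theta\in\Theta_n$.

### 2.1 A seminorm that measures non-Gaussianity

For a design law $Q$, let $T_j$ be the $j$th cumulant tensor of $x$. Let $T_j^h$ be the joint cumulant of $h(z)$ and $j$ copies of $x$. Contracting one index with $v\in\mathbb R^p$, define
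$$|v|_Q=\max\Big\{|v'\mathbb E_Qx|,\ \max_{h\in\mathcal H,\,1\le j\le m+1}\|T_j^h(v,\cdot)\|_F,\ \max_{3\le j\le m+1}\|T_j(v,\cdot,\cdot)\|\Big\},$$
where $T_j(v,\cdot,\cdot)$ is read as a $p\times p^{j-2}$ matrix. If $|v|_Q\ll\|v\|$, then the low moments of $x'v$ are close to those of a centered Gaussian independent of $z$. We will show that $\beta^\star$ can be estimated at rate $\delta^2$ in this seminorm, although its Euclidean rate is $\delta$.

### 2.2 The estimators

Set aside three folds of size $n_0=\lfloor n/L\rfloor$, leaving $n_1=n-3n_0$ observations. The design class $\mathcal P$ and the convex loss $\rho$ are specified in Section 3.

1. **Lasso.** On the first fold, minimize $n_0^{-1}\sum_i\rho(y_i-x_i'\beta)+\lambda\|\beta\|_1$ to within $n^{-2}$, with $\lambda=L^3/\sqrt{n_0}$. Keep the $s$ coefficients of largest magnitude, and call the result $\tilde\beta$.

2. **Making the error Gaussian.** Let $\mathcal F$ consist of the functions $h(z)[x'v]^j$, where $h\in\mathcal H$, $0\le j\le m+1$, $v$ is a $2s$-sparse unit vector, and $[\cdot]$ clips at $\pm L^2$. With $P_{n_0}$ the empirical law of the second fold, choose $Q\in\mathcal P$ minimizing $\sup_{g\in\mathcal F}|(P_{n_0}-Q)g|$.

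   On the third fold, put $\hat\Sigma=n_0^{-1}\sum_i x_ix_i'$ and choose $M\in\mathbb R^{p\times p}$ minimizing
$$\phi(M)=\max_l|(M\hat\Sigma-I)\mathbf e_l|_Q+\mathbb E_\varsigma\Big|n_0^{-1}\sum_i\varsigma_iMx_i\Big|_Q.$$
   Put $\bar\beta=\tilde\beta+n_0^{-1}\sum_iMx_i\rho'(y_i-x_i'\tilde\beta)$. Let $\hat\beta$ minimize $|\bar\beta-\beta|_Q$ over $s$-sparse $\beta$ with $\|\beta-\tilde\beta\|\le\delta L^4$.

3. **Variance estimation.** On the remaining data put $r_i=y_i-x_i'\hat\beta$. Let $\tilde\theta$ maximize $\sum_i\log f_{z_i'\theta}(r_i)$ over $\Theta_n$. Minimize the norm of
$$U(\theta,\tau)=\frac1{n_1}\sum_i\Big[\Psi(r_i,z_i;\theta)-\sum_{j=2}^{m+1}\frac{\mu_j(\tau)}{j!}G_j(z_i;\theta)\Big]$$
   over $\theta\in\Theta_n$ with $\|\theta-\tilde\theta\|\le1/L$, and $|\tau|\le1/L$.

The minimizations in stage 2 need only be accurate to $1/n$, so they can be made measurably over countable dense sets. We call the resulting estimator $\hat\theta^{\rm full}_m$.

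The estimator $\hat\theta^{\rm fast}_m$ omits stage 2. It takes $\hat\beta=\tilde\beta$ and $\tau=0$, and uses only the first $t$ coordinates of $U$. It runs in polynomial time.

## 3 Theoretical Guarantees

We make three assumptions.

**(A1) Scaling.** We have $s=\lceil n^a\rceil$ and $p=\lceil n^{a'}\rceil$ for fixed $a\in(0,1)$ and $a'\ge2$. The set $\Theta\subset\mathbb R^t$ is compact.

**(A2) Design.** For a constant $K\ge2$, the law of $x$ belongs to the class $\mathcal P$ of laws such that $\|z\|\le K$,
$$K^{-1}I\preceq\Sigma:=\mathbb Exx'\preceq KI,\qquad \operatorname{Var}g(x)\le K\,\mathbb E\|\nabla g(x)\|^2\ \text{ for all smooth }g.$$

The last condition is the Poincaré inequality. It holds with a dimension-free constant for strongly log-concave laws. It is preserved by products, Lipschitz maps and bounded changes of density. An intercept is allowed.

**(A3) Noise.** The density $f_\gamma(r)$ is positive and smooth in $(r,\gamma)$, and $\gamma\mapsto f_\gamma$ is injective. The following hold uniformly on a compact interval containing all values of $z'\theta$.

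- There is an envelope $D(r)\ge1+|r|$ with $\sup_{|u|\le1}D(r+u)\le CD(r)$ and $\mathbb E_\gamma e^{D/C}\le C$.
- Each partial derivative of $\log f_\gamma(r)$ of positive order is $O(D(r))$.
- $\mathbb E_\gamma S^2>0$ and $\mathbb E_\gamma SB_1=0$.
- There is a function $\rho$ with $\rho''>0$, $|\rho'|+|\rho''|+|\rho'''|\le CD$, $\mathbb E_\gamma\rho'=0$ and $\mathbb E_\gamma\rho''=1$.

Fix $\theta_0$ in the interior of $\Theta$, and a law $P_z$ on $\mathbb R^t$ satisfying (A2) with $K/2$ in place of $K$. Let $\mathcal M_n$ be the set of models (1) in which the design lies in $\mathcal P$, $z\sim P_z$, $\|\beta^\star\|_0\le s$ and $\|\theta^\star-\theta_0\|\le1/L$. The estimators use neither $\theta_0$ nor $P_z$. With expectations at $(\theta_0,P_z)$, define
$$\mathcal I_m=\mathbb E[zz'S_m^2],\qquad \mathcal I_1^\star=\mathcal I_1-\frac{\mathbb E[zSV]\,\mathbb E[zSV]'}{\mathbb EV^2},\qquad\mathcal I_m^\star=\mathcal I_m\quad(m\ge2).$$
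Since $S_1=S$, the matrix $\mathcal I_1$ is the information available to an oracle that knows $\beta^\star$.

For any fixed $w\in\mathbb R^t$ let $\mathcal L(u)=\min\{(w'u)^2,1\}$, and put
$$\mathcal R(\hat\theta)=\limsup_n\sup_{\mathcal M_n}\mathbb E\mathcal L\big(\sqrt n(\hat\theta-\theta^\star)\big),\qquad \mathcal B(\mathcal I)=\mathbb E\mathcal L\big(\mathcal N(0,\mathcal I^{-1})\big).$$
If $a<1/2$, then $\hat\theta_1^{\rm fast}$ attains the oracle risk $\mathcal B(\mathcal I_1)$, by Lemma 6 below. Our results concern $a>1/2$.

### 3.1 Variance estimation with unlimited computation

**Theorem 1.** *Assume (A1)–(A3). Let $k\ge1$ be an integer with $\frac k{k+1}<a<\frac{k+1}{k+2}$, and suppose that $\mathcal I_k^\star\succ0$. Along every sequence in $\mathcal M_n$,*
$$\sqrt n(\hat\theta_k^{\rm full}-\theta^\star)\xrightarrow{\mathcal D}\mathcal N\big(0,(\mathcal I_k^\star)^{-1}\big).$$
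*Every estimator satisfies $\mathcal R(\hat\theta)\ge\mathcal B(\mathcal I_k^\star)$.*

### 3.2 Variance estimation in polynomial time

We use a randomized real-arithmetic model of computation. Evaluating the fixed functions above, and sampling from $P_z$, $f_\gamma$ or an explicit univariate law, count as elementary operations.

**(PC) Planted clique conjecture.** Fix any $c_0\in(0,1/2)$. No polynomial-time test distinguishes $G(2N,1/2)$ from the same graph with a uniformly planted clique of size $\lceil N^{1/2-c_0}\rceil$, with both error probabilities tending to zero.

**Theorem 2.** *Assume (A1)–(A3). Let $k$ and $a$ be related as in Theorem 1, and suppose that $\mathcal I_{k+1}\succ0$. Along every sequence in $\mathcal M_n$,*
$$\sqrt n(\hat\theta_{k+1}^{\rm fast}-\theta^\star)\xrightarrow{\mathcal D}\mathcal N\big(0,\mathcal I_{k+1}^{-1}\big).$$
*Under (PC), every polynomial-time estimator satisfies $\mathcal R(\hat\theta)\ge\mathcal B(\mathcal I_{k+1})$.*

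**Remark.** The gap between the theorems has the following source. A mean error $\delta u$ perturbs the residual density by terms $\delta^j\,\mathbb E[u^j\mid z]B_j/j!$. An exhaustive search can locate the sparse directions in which these conditional moments differ from Gaussian ones by more than $\delta$. A Poincaré design has few such directions, so the mean can be estimated accurately along all of them. Thus $B_j$ becomes a free nuisance direction only when $\delta^{j+1}\gg n^{-1/2}$. A polynomial-time procedure can miss deviations of nearly constant size, so for $j\ge2$ it loses $B_j$ as soon as $\delta^j\gg n^{-1/2}$.

### 3.3 The Gaussian model

For $f_\gamma=\mathcal N(0,e^\gamma)$, (A3) holds with $D=2+r^2$ and $\rho=r^2/2$. Writing $\sigma^2=e^{z'\theta_0}$, we have $V=B_2=2S/\sigma^2$. Hence
$$\mathcal I_1^\star=\frac12\left(\mathbb Ezz'-\frac{\mathbb E[z\sigma^{-2}]\,\mathbb E[z\sigma^{-2}]'}{\mathbb E\sigma^{-4}}\right),\qquad\mathcal I_2=0.$$
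The matrix $\mathcal I_1^\star$ is nonsingular unless $\sigma^{-2}$ is almost surely a linear function of $z$.

**Theorem 3.** *Consider the Gaussian model under (A1) and (A2), with $a>1/2$ and $\mathcal I_1^\star\succ0$. Put $\varrho_{\rm full}=n^{-1/2}+(s/n)^{3/2}$ and $\varrho_{\rm fast}=s/n$. Uniformly over $\mathcal M_n$,*
$$\|\hat\theta_1^{\rm full}-\theta^\star\|=\tilde O_{\mathbb P}(\varrho_{\rm full}),\qquad\|\hat\theta_1^{\rm fast}-\theta^\star\|=\tilde O_{\mathbb P}(\varrho_{\rm fast}).$$
*For every $c>0$, every estimator satisfies*
$$\limsup_n\sup_{\mathcal M_n}\mathbb P\{\|\hat\theta-\theta^\star\|\ge n^{-c}\varrho_{\rm full}\}\ge1/2.$$
*Under (PC), every polynomial-time estimator satisfies this bound with $\varrho_{\rm fast}$ in place of $\varrho_{\rm full}$.*

If $z$ contains an intercept, then $\mathcal I_1^\star\ne\mathcal I_1$. So by Theorem 1, the exponent $1/2$ in the sparsity condition of Sharpnack and Kolar is necessary for the oracle variance. For root-$n$ consistency, Theorems 1 and 3 show that it is only a computational barrier.

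## 4 Examples

**Gamma responses.** Let $e^y$ be gamma distributed with mean $e^{x'\beta^\star}$ and shape $\nu=e^{-z'\theta^\star}$. Then (A3) holds with $D=1+|r|+e^r$ and $\rho=e^r-r$. The variable $G=\nu e^\varepsilon$ is $\mathrm{Gamma}(\nu,1)$. Up to a constant, $S=G-\nu\log G$, and $B_j$ is a centered polynomial of degree $j$ in $G$.

The Laguerre polynomials $P_j$ for this law have $\mathbb EP_j^2=(\nu)_j/j!$, where $(\nu)_j$ is the rising factorial. Rodrigues' formula and $j$ integrations by parts give $\mathbb E[P_j\log G]=-1/j$. Therefore
$$\mathcal I_m=\mathbb E\Big[zz'\,\nu^2\sum_{j>m}\frac{(j-1)!}{j\,(\nu)_j}\Big].$$
These matrices are positive definite and strictly decreasing in $m$. For $z=1$ and $\theta_0=0$ we get $\mathcal I_m=\sum_{j>m}j^{-2}$, and the optimal asymptotic variances are as follows.

| $a$ | $(0,\frac12)$ | $(\frac12,\frac23)$ | $(\frac23,\frac34)$ | $(\frac34,\frac45)$ | $(\frac45,\frac56)$ |
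|---|---|---|---|---|---|
| All estimators | 1.55 | 2.53 | 2.53 | 3.52 | 4.52 |
| Polynomial time, under (PC) | 1.55 | 2.53 | 3.52 | 4.52 | 5.52 |

**Non-Gaussian scale families.** Suppose that $f_\gamma(r)=e^{-\gamma/2}f_0(e^{-\gamma/2}r)$ satisfies (A3), as it does for logistic $f_0$. If $S_m=0$, taking Fourier transforms shows that $\hat f_0'$ is a polynomial times $\hat f_0$. Then $\hat f_0$ is the exponential of a polynomial, so $f_0$ is Gaussian by Marcinkiewicz's theorem. For every non-Gaussian family of this kind, Theorems 1 and 2 therefore apply at every $k$.

## 5 Discussion

In a regular parametric model, one Newton step turns a root-$n$ estimator into an efficient one. Under (PC) there is no analogue in the gamma model with $a>2/3$. Root-$n$ estimates are easy to compute there, but efficient ones are not.

The Poincaré inequality is needed only for stage 2. The analysis of $\hat\theta^{\rm fast}$ uses it only through the moment bound (3) below. Theorem 2 therefore also holds over the larger class of subexponential designs, which allows discrete covariates.

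We have not treated efficiency at the jump points, adaptation to $s$, or growing $t$. Inverse Gaussian and other Tweedie responses are not of the form (1), and remain open.

## 6 Appendix

### 6.1 Technical Lemmata

Call a smooth function $g(r,\gamma)$ *regular* if it and each of its derivatives is $O(D^C)$ for some $C$. By (A3), $S$ and the $B_j$ are regular. For regular $g$, all derivatives of $gf_\gamma$ have bounded $L^1$ norms. Hence $\mathbb E_\gamma g$ is smooth in $\gamma$, and $\mathbb E_\gamma\partial_r^jg=\mathbb E_\gamma[gB_j]$.

The $B_j$ are linearly independent, as one sees by taking Fourier transforms. So $S_m$ and $V$ are regular, and the $G_j$ are bounded and Lipschitz in $\theta$. We also have
$$|\log f_{\gamma'}(r+u)-\log f_\gamma(r)|\le C(|u|+|\gamma'-\gamma|)D(r),\qquad|u|\le1.\tag{2}$$

We use standard facts about Poincaré measures. They have an exponential moment. The constant of a product is the largest constant of its factors. A change of density by a factor $1+o(1)$ changes the constant by a factor $1+o(1)$. A standard Gaussian restricted to an interval has constant at most one.

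**Lemma 1.** *Let $F(v)=\sum_lv_lF_l$, where the $F_l$ are symmetric $d\times d$ matrices with $\|\sum_lF_l^2\|\le1$. If $\xi$ has Poincaré constant $K'$, then for $q\ge1$,*
$$(\mathbb E\|F(\xi)\|^q)^{1/q}\le Cq\sqrt{K'}\,d^{1/q}+\|\mathbb E\xi\|.$$

*Proof.* Let $b\in[q,q+2]$ be an odd integer, let $\bar\xi$ be an independent copy of $\xi$, and put $W=F(\xi-\bar\xi)$. By symmetry, $\mathbb EW^b=0$. In an eigenbasis of $W$, with eigenvalues $\lambda_i$, the $(i,j)$ entry of $\partial_l(W^b)$ has modulus at most $b|(F_l)_{ij}|\max(|\lambda_i|,|\lambda_j|)^{b-1}$. Applying the Poincaré inequality to each entry of $W^b$, and then Hölder's inequality,
$$\mathbb E\operatorname{tr}W^{2b}\le4K'b^2\sum_l\mathbb E\operatorname{tr}(F_l^2W^{2b-2})\le4K'b^2d^{1/b}(\mathbb E\operatorname{tr}W^{2b})^{1-1/b}.$$
Rearranging and using Jensen's inequality bounds $F(\xi-\mathbb E\xi)$. Finally, $\|F(v)\|\le\|v\|$ by Cauchy–Schwarz. ∎

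In particular, every design in $\mathcal P$ satisfies
$$(\mathbb E|x'v|^q)^{1/q}\le Cq\|v\|.\tag{3}$$

**Lemma 2.** *Let $Q\in\mathcal P$ and $i,j\ge1$. Then $\|T_j^h\|_F\le j!K^{j/2}(\mathbb E_Qh^2)^{1/2}$. Read as a $p^i\times p^j$ matrix, $T_{i+j}$ has operator norm bounded in terms of $i$, $j$ and $K$ only.*

*Proof.* Let $\Lambda(\lambda)=\log\mathbb Ee^{\lambda'x}$, and let $Y_j(x)$ be the $j$th derivative tensor of $e^{\lambda'x-\Lambda(\lambda)}$ at $\lambda=0$. Then $Y_0=1$, and for $j\ge1$ we have $\mathbb EY_j=0$ and $T_j^h=\mathbb E[hY_j]$. For a symmetric tensor $E$,
$$\partial_{x_l}\langle E,Y_j\rangle=j\langle E(\mathbf e_l,\cdot),Y_{j-1}\rangle.$$
The Poincaré inequality and induction give $\mathbb E\langle E,Y_j\rangle^2\le(j!)^2K^j\|E\|_F^2$. By Cauchy–Schwarz this proves the first claim. It also bounds the operator norms of the $p^i\times p^j$ matrices $C_{ij}=\mathbb E[Y_iY_j']$.

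For small $\lambda$ and $\mu$,
$$\Lambda(\lambda+\mu)-\Lambda(\lambda)-\Lambda(\mu)=\log\Big(1+\sum_{i,j\ge1}\frac{(\lambda^{\otimes i})'C_{ij}\,\mu^{\otimes j}}{i!\,j!}\Big).$$
Compare the terms of bidegree $(i,j)$. They express $T_{i+j}$ as a fixed linear combination of Kronecker products of the $C_{i'j'}$, multiplied on each side by the orthogonal projection on symmetric tensors. The second claim follows. ∎

**Lemma 3.** *Let $Q\in\mathcal P$.*

*(a) If $\xi$ has Poincaré constant $O(1)$ and $q\ge L$, then $(\mathbb E|\xi|_Q^q)^{1/q}\le C(q+\|\mathbb E\xi\|)$.*

*(b) For $h\in\mathcal H$, $1\le j\le m+1$ and $\tau=\operatorname{Var}_Q(x'v)$,*
$$\big|\mathbb E_Q[h(z)((x'v)^j-\mu_j(\tau))]\big|\le C\|v\|^{j-1}|v|_Q.$$

*Proof.* Each term in $|v|_Q$ has the form $\|\sum_lv_lH_l\|$, where we read $T^h_j(v,\cdot)$ as a row vector. We claim that $\|\sum_lH_lH_l'\|$ and $\|\sum_lH_l'H_l\|$ are bounded. For the first two kinds of term they are at most $\|\mathbb E_Qx\|^2$ and $\|T_j^h\|_F^2$, respectively. For the third kind, they are the squared operator norms of $T_j$ as a $p\times p^{j-1}$ matrix and as a $p^2\times p^{j-2}$ matrix. Lemma 2 bounds both, because $j\ge3$.

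Place the symmetric dilations $\left(\begin{smallmatrix}0&H_l\\H_l'&0\end{smallmatrix}\right)$ of all the terms along a diagonal. This gives $|v|_Q=\|F(v)\|$ with $\|\sum_lF_l^2\|\le C$ and $d\le n^C$. Lemma 1 yields (a), and also $|v|_Q\le C\|v\|$.

For (b), expand $\mathbb E_Q[h(x'v)^j]$ as a sum over partitions of products of cumulants. The partitions that isolate $h$ and pair the copies of $x'v$ contribute $\mu_j(\tau)\mathbb E_Qh$. Every other partition has a block, containing $i\ge1$ copies of $x'v$, whose cumulant is at most $|v|_Q\|v\|^{i-1}$ in modulus. Any block with $i$ copies contributes at most $C\|v\|^i$. ∎

### 6.2 Outline of the proofs

Section 6.3 analyzes the three stages and proves all the upper bounds. For the lower bounds, we compare (1) with a model in which the mean is an unobserved random effect. Section 6.4 shows that lower bounds transfer from that model to (1). For all estimators this requires a nearly Gaussian random effect, while for polynomial-time estimators much larger deviations are allowed. Sections 6.5 and 6.6 choose the least favorable random effects.

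### 6.3 Proof of the upper bounds

We work along an arbitrary sequence in $\mathcal M_n$, with design law $P$.

**Lemma 4.** *With probability tending to one, $\|\tilde\beta-\beta^\star\|\le\delta L^4$.*

*Proof.* The variables $x_l\rho'(\varepsilon)$ are centered, with $L^q$ norms $O(q^2)$. By the Marcinkiewicz–Zygmund inequality with $q=\log p$, the gradient of the empirical loss at $\beta^\star$ has sup-norm at most $\lambda/2$ with probability tending to one.

Put $r=C_1\lambda\sqrt s$, which tends to zero, and suppose that the Lasso error exceeds $r$. By convexity, there is a unit vector $v$ such that the objective at $\beta^\star+rv$ exceeds its value at $\beta^\star$ by at most $n^{-2}$. Splitting $\|v\|_1$ over the support of $\beta^\star$ and its complement gives
$$0\le\frac1{n_0}\sum_i\big[\rho(\varepsilon_i-rx_i'v)-\rho(\varepsilon_i)+rx_i'v\,\rho'(\varepsilon_i)\big]\le\frac{\lambda r}2(5\sqrt s-\|v\|_1).$$
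In particular, $\|v\|_1\le5\sqrt s$. Since $\rho''>0$, for any fixed $C_0$ and large $n$ the middle expression is at least
$$c(C_0)\,r^2\cdot\frac1{n_0}\sum_i1\{|\varepsilon_i|\le C_0\}\min\{(x_i'v)^2,C_0^2\}.$$
For large $C_0$, the last average has expectation at least $1/(2K)$ for each unit $v$, by (3). Symmetrization and contraction bound its deviation, uniformly over $\|v\|_1\le5\sqrt s$, by $\tilde O_{\mathbb P}(\delta)$. This is a contradiction when $C_1$ is large. Keeping the $s$ largest coefficients at most doubles the error. ∎

**Lemma 5.** *Let $a>1/2$, $\Delta=\beta^\star-\hat\beta$ and $\tau^\star=\operatorname{Var}_Q(x'\Delta)$. Then $\|\Delta\|=\tilde O_{\mathbb P}(\delta)$ and $\tau^\star=\tilde O_{\mathbb P}(\delta^2)$. For $1\le j\le m+1$, with expectation over a new observation,*
$$\max_{h\in\mathcal H}\big|\mathbb E_P[h(z)((x'\Delta)^j-\mu_j(\tau^\star))]\big|=\tilde O_{\mathbb P}(\delta^{j+1}).$$

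*Proof.* The first two claims follow from Lemma 4 and the constraint on $\hat\beta$.

*The law $Q$.* The functions in $\mathcal F$ are bounded by $\tilde O(1)$. Taking an $n^{-2}$-net on each support gives a net of the $2s$-sparse unit vectors with log-cardinality $O(sL)$. Passing to the net changes a function by at most $\tilde O(\sqrt s\,n^{-2})\|x\|_\infty$. Hoeffding's inequality then gives $\sup_{\mathcal F}|P_{n_0}-P|=\tilde O_{\mathbb P}(\delta)$.

Since $P\in\mathcal P$, the same bound holds for $Q-P$. By (3), clipping has a negligible effect under both laws. Thus, uniformly over $h\in\mathcal H$ and $2s$-sparse $v$,
$$|(\mathbb E_P-\mathbb E_Q)[h(z)(x'v)^j]|=\tilde O_{\mathbb P}(\delta)\|v\|^j,\qquad0\le j\le m+1.\tag{4}$$

*The matrix $M$.* Condition on the first two folds. Given the signs, $\xi=n_0^{-1/2}\sum_i\varsigma_i\Sigma^{-1}x_i$ has Poincaré constant at most $K^3$. Its mean has norm $O(n_0^{-1/2}|\sum_i\varsigma_i|)$. By Lemma 3(a), the $L^{2q}$ norm of $|\xi|_Q$ is $O(L)$ for $q=\log p$.

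For each $l$, the vector $(\Sigma^{-1}\hat\Sigma-I)\mathbf e_l$ is the centered average of the $x_{il}\Sigma^{-1}x_i$. By symmetrization, the contraction principle and Cauchy–Schwarz, the $L^q$ norm of its seminorm is at most
$$2n_0^{-1/2}\,\big\|\max_i|x_{il}|\big\|_{L^{2q}}\,\big\||\xi|_Q\big\|_{L^{2q}}=\tilde O(n^{-1/2}).$$
Taking the maximum over $l$ costs a factor $p^{1/q}=e$. Hence $\phi(M)\le\phi(\Sigma^{-1})+1/n=\tilde O_{\mathbb P}(n^{-1/2})$.

*The estimate $\hat\beta$.* Condition also on the covariates of the third fold, which determine $M$. Put $u_i=x_i'(\beta^\star-\tilde\beta)$, so that $\max_i|u_i|=\tilde O_{\mathbb P}(\delta)$. By (A3),
$$\rho'(\varepsilon_i+u_i)=u_i+b_i+\omega_i,$$
where $|b_i|\le Cu_i^2$ and the $\omega_i$ are independent, centered and subexponential. Therefore
$$\bar\beta-\beta^\star=(M\hat\Sigma-I)(\beta^\star-\tilde\beta)+\frac1{n_0}\sum_ib_iMx_i+\frac1{n_0}\sum_i\omega_iMx_i.$$
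We bound the seminorms of the three terms.

- The first is at most $\|\beta^\star-\tilde\beta\|_1\phi(M)$.
- For every linear functional $\psi$ dominated by $|\cdot|_Q$, Khintchine's inequality gives $n_0^{-1}(\sum_i\psi(Mx_i)^2)^{1/2}\le\sqrt2\,\phi(M)$. So the second is at most $\sqrt2\|b\|\phi(M)$.
- By symmetrization and contraction, the third has conditional expectation at most $2\phi(M)\,\mathbb E\max_i|\omega_i|$.

All three are $\tilde O_{\mathbb P}(\delta^2)$, since $\delta^2\ge n^{-1/2}$. By Lemma 4, $\beta^\star$ is feasible in the definition of $\hat\beta$, so $|\Delta|_Q=\tilde O_{\mathbb P}(\delta^2)$. Now apply Lemma 3(b) and (4) to the $2s$-sparse vector $\Delta$. ∎

**Lemma 6.** *If $\mathcal I_m\succ0$, then*
$$\hat\theta_m^{\rm fast}-\theta^\star=n^{-1/2}Z_n+\tilde O_{\mathbb P}(\delta^{m+1}),\qquad Z_n\xrightarrow{\mathcal D}\mathcal N(0,\mathcal I_m^{-1}).$$
*If $a>1/2$ and $\mathcal I_m^\star\succ0$, then*
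$$\hat\theta_m^{\rm full}-\theta^\star=n^{-1/2}Z_n+\tilde O_{\mathbb P}(\delta^{m+2}),\qquad Z_n\xrightarrow{\mathcal D}\mathcal N(0,(\mathcal I_m^\star)^{-1}).$$

*Proof.* Condition on the preliminary folds, and write $r_i=\varepsilon_i+u_i$. By (3), $\max_i|u_i|=\tilde O_{\mathbb P}(\delta)$. We may clip each $u_i$ at $\pm1$, which has a negligible effect on probabilities and moments.

By (2) and Bernstein's inequality, the average pseudo-log-likelihood ratio of $\theta$ to $\theta^\star$ is within $\tilde O_{\mathbb P}(\delta)$ of $-\mathbb E\,\mathrm{KL}(f_{z'\theta^\star},f_{z'\theta})$, uniformly on $\Theta_n$. This limit is at most $-c\|\theta-\theta^\star\|^2$, by (A2), (A3) and compactness. Hence $\|\tilde\theta-\theta^\star\|=\tilde O_{\mathbb P}(\delta^{1/2})$.

Consider the full estimator. The difference between $U(\theta^\star,\tau^\star)$ and $n_1^{-1}\sum_i\Psi(\varepsilon_i,z_i;\theta^\star)$ is an average of independent terms with variance $\tilde O(\delta^2)$. Since $G_1=0$, Taylor's theorem shows that their mean is
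$$\sum_{j=2}^{m+1}\frac1{j!}\mathbb E\big[G_j(z;\theta^\star)(u^j-\mu_j(\tau^\star))\big]+\tilde O(\delta^{m+2}).\tag{5}$$
Round $\theta^\star$ to $\Theta_n$ and apply Lemma 5. The $j$th term is then seen to be $\tilde O(\delta^{j+1})$, so (5) is $\tilde O(\delta^3)$. Its first $t$ coordinates are $\tilde O(\delta^{m+2})$, because those coordinates of $G_j$ vanish for $j\le m$.

By regularity and the law of large numbers, the Jacobian of $U$ equals $-\mathcal J+o_{\mathbb P}(1)$ uniformly on $\{\|\theta-\tilde\theta\|\le1/L,\ |\tau|\le1/L\}$. Here
$$\mathcal J=\mathbb E\big[\Psi\cdot(z'S,\ B_2/2)\big].$$
For $m=1$, $\mathcal J=\mathbb E\Psi\Psi'$, and its Schur complement is $\mathcal I_1^\star$. For $m\ge2$, $\mathcal J$ is block lower triangular with diagonal blocks $\mathcal I_m$ and $\mathbb EV^2/4$. In both cases it is invertible.

The map $\mathrm{id}+\mathcal J^{-1}U$ is thus a contraction on this region with probability tending to one. It preserves the ball of radius $2\|\mathcal J^{-1}U(\theta^\star,\tau^\star)\|$ about $(\theta^\star,\tau^\star)$. So $U$ has a zero there, and the grid minimizer has $\|U\|=O(1/n)$. Consequently
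$$(\mathcal J+o_{\mathbb P}(1))\begin{pmatrix}\hat\theta-\theta^\star\\\hat\tau-\tau^\star\end{pmatrix}=U(\theta^\star,\tau^\star)+O(1/n).\tag{6}$$
For $m=1$, the claim follows from (5) and Lyapunov's central limit theorem.

For $m\ge2$, (6) first gives $\hat\tau-\tau^\star=\tilde O_{\mathbb P}(n^{-1/2}+\delta^3)$. Between $\tau^\star$ and $\hat\tau$, the $\tau$-derivative of the first $t$ coordinates of $U$ is $O(|\mu_{m+1}'(\tau)|)=\tilde O_{\mathbb P}(\delta^{m-1})$. Thus $\hat\tau-\tau^\star$ contributes $o_{\mathbb P}(n^{-1/2})+\tilde O_{\mathbb P}(\delta^{m+2})$ to the first $t$ rows of (6). These rows give the claim.

For the fast estimator, repeat the argument with $\tau=0$ and $\mathcal J=\mathcal I_m$. The first $t$ coordinates of (5) are then $\tilde O(\delta^{m+1})$, by Lemma 4 and (3). ∎

When $a<\frac{k+1}{k+2}$, the quantity $\sqrt n\,\delta^{k+2}$ decays polynomially. Lemma 6 therefore proves the upper bounds in Theorems 1 and 2. Its case $m=1$ proves those in Theorem 3.

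### 6.4 Transferring lower bounds from a random-effect model

From now on $a>1/2$. A *configuration* is a triple $(\theta,\eta,\ell)$ depending on $n$. We require $\|\theta-\theta_0\|\le1/L$, $0<\eta=O(n^{-c}\delta)$ for some $c>0$, and
$$\ell(z,u)=1+\sum_{j=1}^J\ell_j(z)\,\mathrm{He}_j(u)/j!$$
for a fixed $J\ge2$. Fix distinct nonzero numbers $\omega_1,\dots,\omega_J\in[-1,1]$ that sum to zero. Let $\upsilon_j$ be the $j$th moment of $\sum_i\omega_i\Pi_i$, where the $\Pi_i$ are independent Poisson variables with mean one. The corresponding cumulants are $\sum_i\omega_i^j$, and $\upsilon_1=0$.

We use two types of configuration, with all bounds uniform in $z$.

- **Type S:** $\ell_j=O(\eta)$ for all $j$.
- **Type C:** $\ell_1=O(\eta)$ and $\ell_j=A^j(\upsilon_j+o(1))$ for $2\le j\le J$, where $A=n^{-b}\ge\delta$ and $b(J+1)\ge2$.

In both cases $\ell=1+o(1)$ uniformly on $|u|\le L$. Draw $z\sim P_z$, and then draw $u$ with density proportional to $\varphi(u)\ell(z,u)1\{|u|\le L\}$. Put $y=\eta u+\varepsilon$ with $\varepsilon\sim f_{z'\theta}$, and let $g\sim\mathcal N(0,I_{p-t})$ be independent. For an $s$-sparse unit vector $v\in\mathbb R^{p-t}$, define two laws of $(x,y)$:
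$$\mathbb P_v:\ x=\big(z,\ uv+(I-vv')g\big),\qquad\qquad\bar{\mathbb P}:\ x=(z,g).$$

For large $n$, $\mathbb P_v$ belongs to $\mathcal M_n$, with $\beta^\star=(0,\eta v)$ and $\theta^\star=\theta$. Indeed, after a rotation its design has density $1+o(1)$ with respect to the product of $P_z$, a truncated Gaussian and a standard Gaussian. Its second-moment matrix is within $o(1)$ of $\mathrm{diag}(\mathbb Ezz',I)$.

**Lemma 7.** *Fix finitely many configurations, indexed by $h$, and losses $\mathcal L_h:\mathbb R^t\to[0,1]$ that may depend on $n$. The inequality*
$$\limsup_n\max_h\sup_v\mathbb E_{\mathbb P_{h,v}^n}\mathcal L_h(\hat\theta)\ \ge\ \liminf_n\max_h\mathbb E_{\bar{\mathbb P}_h^n}\mathcal L_h(\hat\theta)\tag{7}$$
*holds in each of the following cases.*

*(a) The configurations have type S.*

*(b) The configurations have type C with common $A$ and $J$, (PC) holds, and the configurations, the losses and $\hat\theta$ are computable in polynomial time.*

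#### 6.4.1 Proof of Lemma 7(a)

Fix a configuration. Let $\Lambda(z,y,u)$ be the conditional density of $u$ given $(z,y)$, divided by $\varphi(u)$. Then $d\mathbb P_v/d\bar{\mathbb P}=\Lambda(z,y,v'g)=:\Lambda_v$. By (2), $|\log\Lambda|=\tilde O(\eta)D(y)$ on $|u|\le L$. Since $D(y)\le CD(\varepsilon)$, for large $n$ we get
$$\chi^2:=\bar{\mathbb E}(\Lambda_v-1)^2\le\tilde O(\eta^2)+\mathbb P\{|v'g|>L\}\le s/n.$$
Expanding $\Lambda$ in Hermite polynomials in $u$ gives $\bar{\mathbb E}\Lambda_v\Lambda_{\tilde v}=1+\sum_{j\ge1}c_j(v'\tilde v)^j$, where $c_j\ge0$ and $\sum_jc_j=\chi^2$.

Let $v$ and $\tilde v$ be the normalized indicators of two independent uniform $s$-subsets, and let $H$ be the size of their intersection. Exponential moments of a hypergeometric variable are at most the binomial ones, so
$$\mathbb E_{v,\tilde v}(\bar{\mathbb E}\Lambda_v\Lambda_{\tilde v})^n\le\mathbb Ee^{n\chi^2H/s}\le\mathbb Ee^H\le\exp\Big(\frac{(e-1)s^2}{p-t}\Big)\to1.$$
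The total variation distance between $\mathbb E_v\mathbb P_v^n$ and $\bar{\mathbb P}^n$ therefore tends to zero, which gives (7). ∎

#### 6.4.2 Proof of Lemma 7(b)

Let $\kappa=\lceil N^{1/2-c_0}\rceil$ and $n=\lceil\kappa^{1/a}\rceil$, so that $\kappa\le s=O(\kappa)$. Since $1<2a<2$, we can choose $c_0$ so small that, for large $N$,
$$n\le N\le p-t,\qquad A\sqrt N/\kappa\le n^{-b/2}.\tag{8}$$

*Step 1: from a graph to Gaussian matrices.* Take the $N\times N$ block of the adjacency matrix between the two halves of the vertex set. Let $\mathcal K$ and $\mathcal S$ be its planted rows and columns. Both are empty under the null hypothesis.

Let $q_0$ and $q_1$ be the densities of $\mathcal N(0,1)$ and $\mathcal N(L^{-2},1)$ conditioned on $[-L,L]$. For large $n$ we have $q_1\le2q_0$. Replace each entry $1$ by a draw from $q_1$, and each entry $0$ by a draw from $2q_0-q_1$. Up to negligible total variation, the result is $L^{-2}1_{\mathcal K}1_{\mathcal S}'$ plus a standard Gaussian matrix.

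Let $n_2=\lceil L^2\rceil$. Append $n_2-1$ fresh Gaussian matrices, and mix the $n_2$ matrices by an orthogonal matrix whose first column is constant and positive. Given $(\mathcal K,\mathcal S)$, this produces $n_2$ independent copies of
$$Z=\mu1_{\mathcal K}1_{\mathcal S}'+W,\qquad\mu=L^{-2}n_2^{-1/2},$$
where $W$ is standard Gaussian.

A *guess* consists of a row index $l_0$ and an integer $\kappa_1\in[\kappa/4,3\kappa/4]$. Put $\kappa_2=\kappa-\kappa_1-1$. The guess is *correct* if $l_0\in\mathcal K$ and $|\mathcal K|=\kappa_1+1$, in which case $|\mathcal S|=\kappa_2$. When a clique is planted, a correct guess exists with probability tending to one.

*Step 2: the conditional law of $u$ as a Gaussian mixture.* Fix a configuration, a guess, and $(z,y)$ with $D(y)\le L^2$. With $B_0=1$, define the polynomial
$$\pi(u)=1+\sum_{j=1}^{2J}\pi_j\frac{\mathrm{He}_j(u)}{j!}\ \propto\ \ell(z,u)\sum_{i=0}^JB_i(y)\frac{(\eta u)^i}{i!}.$$
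The conditional density of $u$ given $(z,y)$ is proportional to $\varphi(u)\ell(z,u)f_{z'\theta}(y-\eta u)$ on $[-L,L]$. By Taylor's theorem and (2), it is within $\tilde O(\eta^{J+1})$ of $\varphi\pi$ in $L^1$, up to a negligible truncation error.

Since $u\,\mathrm{He}_j=\mathrm{He}_{j+1}+j\,\mathrm{He}_{j-1}$, the $j$th Hermite coefficient of $u^i\ell$ is $O(A^{(j-i)_+})$. As $\eta/A=O(n^{-c})$, it follows that $\pi_j=\ell_j+\tilde O(\eta A^{j-1})$, where $\ell_j=0$ for $j>J$. Hence
$$\pi_1=\tilde O(\eta),\qquad\pi_j=A^j(\upsilon_j+o(1))\ \ (j\le J),\qquad\pi_j=O(A^{J+1})\ \ (j>J).$$

Regard $\pi_1,\dots,\pi_J$ as moments, and let $c_1,\dots,c_J$ be the corresponding formal cumulants. By homogeneity, $c_j=A^j(\sum_i\omega_i^j+o(1))$. We construct a variable $\zeta$ whose first $J$ cumulants are $0,c_2/\kappa_1,\dots,c_J/\kappa_1$. The moments that this requires have the form
$$A^j\Big(\sum_i\omega_i^j+o(1)\Big)\Big/\kappa_1,\qquad1\le j\le J.$$
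The matrix $(\omega_i^j)_{1\le i,j\le J}$ is invertible. These moments are therefore realized by unique weights on the points $A\omega_i$, and each weight is $(1+o(1))/\kappa_1$. Put the remaining mass at zero.

Let $\xi$ be $\pi_1$ plus a sum of $\kappa_1$ independent copies of $\zeta$. Its first $J$ moments are exactly $\pi_1,\dots,\pi_J$, and Rosenthal's inequality gives $\mathbb E|\xi|^{J+1}=O(A^{J+1})$. Taylor's theorem in $L^1$ gives
$$\Big\|\varphi(\cdot-\xi)-\varphi\sum_{j=0}^J\xi^j\mathrm{He}_j/j!\Big\|_{L^1}\le C|\xi|^{J+1}.$$
Taking expectations and using $A^{J+1}\le n^{-2}$, we obtain
$$\mathrm{TV}\big(\xi+\mathcal N(0,1),\ \text{law of }u\text{ given }(z,y)\big)=O(n^{-2}).\tag{9}$$

*Step 3: from $Z$ to a regression sample.* Draw $(z_i,y_i)$, $i\le n$, from their law under the configuration. With probability tending to one, $D(y_i)\le L^2$ for all $i$. Form an $n\times N$ matrix $R$ by
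$$R_{il_0}=\frac{\pi_1(z_i,y_i)}{\mu\sqrt{\kappa_2}},\qquad R_{il}=\frac{\zeta_{il}}{\mu\sqrt{\kappa_2}}\quad(l\ne l_0).$$
The $\zeta_{il}$ are drawn independently from the law of $\zeta$ at $(z_i,y_i)$.

Column $l_0$ has norm $\tilde O(\eta\sqrt{n/s})=o(1)$. The $\zeta_{il}$ are centered and bounded by $A$, with variance $O(A^2/\kappa)$. By the matrix Bernstein inequality and (8), the other columns form a matrix of norm $\tilde O_{\mathbb P}(A\sqrt N/\kappa)=o_{\mathbb P}(1)$. So $\|R\|\le1$ with probability tending to one. If this fails, or if some $D(y_i)>L^2$, set $R=0$.

With a fresh standard Gaussian matrix $\tilde W$, compute
$$RZ+(I-RR')^{1/2}\tilde W.$$
Let $x_i$ consist of $z_i$, the $i$th row of this matrix, and $p-t-N$ fresh standard Gaussians. Given $R$ and the $(z_i,y_i)$, the matrix equals $\mu(R1_{\mathcal K})1_{\mathcal S}'$ plus standard Gaussian noise.

Under the null hypothesis, the sample therefore has law $\bar{\mathbb P}^n$ for every guess. Under a correct guess, put $v=1_{\mathcal S}/\sqrt{\kappa_2}$, padded with zeros. Unless $R$ was reset, the mean of row $i$ is $\xi_iv$, where
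$$\xi_i=\pi_1(z_i,y_i)+\sum_{l\in\mathcal K\setminus\{l_0\}}\zeta_{il}.$$
Given the $(z_i,y_i)$, these variables are independent and have the laws of Step 2. By (9), the sample is within $o(1)$ of $\mathbb P_v^n$ in total variation.

*Step 4: the test.* Suppose that (7) fails, and choose $r$ strictly between its two sides. For each guess and each $h$, apply Step 3 to the $n_2$ copies of $Z$, using fresh randomness each time. Run $\hat\theta$ on each sample and average the $n_2$ losses. Declare that a clique is present if, for some guess, the averages for all $h$ are at most $r$. This takes polynomial time.

Under the null hypothesis, some $h$ has expected loss at least $r+c$ for each large $n$. Under a correct guess, every $h$ has expected loss at most $r-c$. By Hoeffding's inequality, an average falls on the wrong side of $r$ with probability at most $e^{-2c^2L^2}$. There are at most $N^2$ guesses, so both error probabilities tend to zero. This contradicts (PC). ∎

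### 6.5 Proof of the lower bounds in Theorems 1 and 2

Each of $\mathcal I_k^\star$ and $\mathcal I_{k+1}$ has the form $\mathcal I=\mathbb E\psi\psi'$, with
$$\psi=zS-\sum_{j=1}^m\alpha_j(z)B_j-\alpha_0B_2.$$
The functions $\alpha_j(z)\in\mathbb R^t$ are bounded, and $\alpha_0\in\mathbb R^t$ is constant. In Theorem 1 we have $m=k$, and $\alpha_0=0$ unless $k=1$, where $\psi=zS-V\,\mathbb E[zSV]/\mathbb EV^2$. In Theorem 2 we have $m=k+1$ and $\alpha_0=0$.

Since $a>k/(k+1)$, we can take $\eta=n^{-c}\delta$ and $A=n^{-b}$ with $b,c>0$ so small that
$$A\ge\delta,\qquad\sqrt n(\eta A)^{k+1}\to\infty.$$
Take $J\ge k+1$ with $b(J+1)\ge2$. Put $\ell_j^0=0$ for Theorem 1, and $\ell_j^0=A^j\upsilon_j$ for Theorem 2. For $h\in\mathbb R^t$, with $\alpha_j=0$ for $j>m$, define
$$\theta_h=\theta_0+\frac h{\sqrt n},\qquad\eta_h^2=\eta^2-\frac{2h'\alpha_0}{\sqrt n},\qquad\ell_j^h=\ell_j^0-\frac{j!\,h'\alpha_j(z)}{\sqrt n\,\eta^j}.$$
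Then $\eta_h/\eta\to1$. Moreover, $n^{-1/2}\eta^{-j}$ is $o(\eta)$ for $j\le k$, and is $o(A^j)$ for $j\le k+1$. The configurations thus have type S for Theorem 1 and type C for Theorem 2.

Let $\bar p_h$ be the density of $y$ given $z$ under $\bar{\mathbb P}_h$, and write $f=f_{z'\theta_0}(y)$. Call a sequence of functions *dominated* if it is bounded by $CD(y)^Ce^{o(1)D(y)}$. By (2), both $\bar p_0/f$ and $f/\bar p_0$ are dominated and tend to one pointwise.

We pass from $\bar p_0$ to $\bar p_h$ by changing $\eta$, then $\ell$, then $\theta$. The normalizing constants of the law of $u$ differ negligibly from one. Each change contributes a dominated term to $\sqrt n(\bar p_h-\bar p_0)/f$, with the following pointwise limits.

- The change in $\eta$ occurs only when $\ell^0=1$, so that $u$ is symmetric. The derivative of the density with respect to $\eta^2$ is then $-\mathbb E[u\{f'(y-\eta u)-f'(y)\}]/(2\eta)$, which tends to $fB_2/2$. The limit is $-h'\alpha_0B_2$.
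- For the change in $\ell$, expand $f(y-\eta_hu)$ to order $j-1$ with Lagrange remainder. The integrals of $u^i\mathrm{He}_j\varphi$ over $[-L,L]$ are negligible for $i<j$. Hence $\eta^{-j}\int_{-L}^Lf(y-\eta_hu)\mathrm{He}_j(u)\varphi(u)\,du\to fB_j$. The limit is $-\sum_{j\ge1} h'\alpha_jB_j$.
- The change in $\theta$ has limit $h'zS$, by the mean value theorem.

It follows that $W_h=\sqrt n(\bar p_h/\bar p_0-1)$ is dominated and tends to $h'\psi$. Under $\bar{\mathbb P}_0$ it is centered and has bounded third absolute moment. Dominated convergence gives $\mathbb EW_hW_{\tilde h}\to h'\mathcal I\tilde h$. By a second-order expansion and Lyapunov's theorem, the log-likelihood ratios $\sum_i\log(1+W_h(z_i,y_i)/\sqrt n)$ converge in finite-dimensional distributions to
$$h'Z-h'\mathcal Ih/2,\qquad Z\sim\mathcal N(0,\mathcal I).$$

Under this convergence, the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) states that every estimator satisfies
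$$\sup_{H\text{ finite}}\ \liminf_n\ \max_{h\in H}\ \mathbb E_{\bar{\mathbb P}_h^n}\mathcal L\big(\sqrt n(\hat\theta-\theta_h)\big)\ge\mathcal B(\mathcal I).$$
Apply Lemma 7 to each finite $H$. Since $\mathbb P_{h,v}\in\mathcal M_n$, part (a) proves Theorem 1 and part (b) proves Theorem 2. ∎

### 6.6 Proof of the lower bounds in Theorem 3

The term $n^{-1/2}$ follows from two points at distance $o(n^{-1/2})$ in a submodel with $\beta^\star=0$. For the other terms, let $\eta=n^{-c'}\delta$ and $A=n^{-b}\ge\delta$, with $b,c'>0$ small and $b(J+1)\ge2$.

Describe a configuration by its polynomial $\Phi(w)=1+\sum_{j=1}^J\ell_jw^j/j!$. We use two configurations, $(\theta_0,\eta,\Phi_0)$ and $(\theta_1,\eta,\Phi_1)$.

- For the bound over all estimators, take $\Phi_0=1$ and $\|\theta_1-\theta_0\|=\eta^3$.
- For the polynomial-time bound, take $\Phi_0=1+\sum_jA^j\upsilon_jw^j/j!$ and $\|\theta_1-\theta_0\|=\eta^2A^3$.

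Put $d(z)=(e^{z'\theta_0}-e^{z'\theta_1})/\eta^2$. Let $\Phi_1$ be the Taylor polynomial of degree $J$ of $\Phi_0(w)e^{d(z)w^2/2}$. In the first case $d=O(\eta)$, so both configurations have type S. In the second case $d=O(A^3)$, so both have type C.

Let $\varphi_\tau$ be the density of $\mathcal N(0,\tau)$, and put $\tau=e^{z'\theta_0}+\eta^2$. By integration by parts, up to a negligible truncation error, the two densities of $y$ given $z$ are
$$\Phi_0(-\eta\partial_y)\varphi_\tau\qquad\text{and}\qquad\Phi_1(-\eta\partial_y)\varphi_{\tau-\eta^2d}.$$
Expand the second in its variance, using $\partial_\tau\varphi_\tau=\partial_y^2\varphi_\tau/2$. The functions $\Phi_1(w)e^{-dw^2/2}$ and $\Phi_0(w)$ agree through degree $J$. Each derivative of $\varphi_\tau$ has bounded $L^1$ norm, because $\tau$ is bounded below. The two densities therefore differ by $O(\eta^{J+1})=O(n^{-2})$ in $L^1$, and $\mathrm{TV}(\bar{\mathbb P}_0^n,\bar{\mathbb P}_1^n)\to0$.

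With the losses $\mathcal L_i(\theta)=1\{\|\theta-\theta_i\|\ge\|\theta_1-\theta_0\|/2\}$, the right side of (7) is at least $1/2$. The two separations are $n^{-3c'}(s/n)^{3/2}$ and $n^{-2c'-3b}(s/n)$. Since $b$ and $c'$ can be arbitrarily small, Lemma 7 completes the proof. ∎
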